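# Learning the Optimal Combination of Dependency Structures in Multimodal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When labeled samples are scarce, a multimodal learner can gain by mixing the empirical distribution with a conditionally independent one. The best mixing coefficient under the $\chi^2$ testing loss has been characterized for two modalities, but it depends on the unknown distribution. We determine how much of this gain can be obtained from data. For any number of modalities, any sample size and any positive distribution, we construct an estimator whose loss is at most the expected missing mass plus $1+o(1)$ times the optimal loss, where the $o(1)$ is explicit and vanishes as the alphabets grow. The bound holds even against label-dependent combinations of all block-independence structures. The missing mass is unavoidable: with $D$ cells and $n\ge D$ samples, the minimax regret is $(1+o(1))D/(en)$, whereas every rule that only tunes the coefficient has regret at least $(1-o(1))D/n$. Finally, for two modalities whose density ratio is bounded below, we remove the missing mass at every sample size.

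## 1 Introduction

Multimodal learning predicts a label from several kinds of observations. Their joint alphabet is large, so one often treats the modalities as independent given the label. This lowers the variance and introduces a bias, and the right compromise depends on the sample size.

The paper *A Mathematical Framework for Characterizing Dependency Structures in Multimodal* [CODES] studies this compromise for two discrete modalities. Its Theorem 3 expresses the testing loss of a linear combination of the two estimators and minimizes it over the coefficient. The minimizer is an oracle, since computing it requires the true distribution. The accompanying algorithm substitutes empirical quantities, and the theorem does not cover the resulting estimator. Other dependency structures are left as future work.

In this paper, we prove guarantees for estimators that use only the sample. The difficulty is that the loss divides by the unknown probabilities, so it can be dominated by cells that are never observed. We show that, on the observed cells, shifting each count by one turns the loss into a squared error with known weights. The coefficients can then be fitted by least squares. Our contributions are as follows:

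- We give the exact oracle loss for $k$ modalities with an unknown label distribution (Proposition 2).
- We match a stronger oracle from data, up to the expected missing mass, for every positive distribution (Theorem 4). The resulting loss can be smaller than the optimum of [CODES] by an unbounded factor.
- We show that the missing mass is necessary, and we find the minimax regret with its sharp constant (Theorem 5).
- For two modalities with a density ratio bounded below, we attain the optimum of [CODES] within a factor $1+o(1)$, uniformly in the sample size (Theorem 6).

All proofs are in the supplementary material at the end.

## 2 Problem Formulation and Analysis

In this section, we first compute the loss of the oracle and then characterize how closely it can be approached.

**Notation:** Let $X=(X_1,\dots,X_k)$, $k\ge2$, have alphabet sizes $d_j\ge2$, and let the label $Y$ take values in $\mathcal Y$. Put
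$$K=\prod_jd_j,\qquad D=K|\mathcal Y|,\qquad d=\max_jd_j-1.$$
We observe $n$ i.i.d. samples from a strictly positive distribution $P(x,y)=\pi_yp_y(x)$. Hats on $P$, $\pi$ and $p$ denote empirical distributions. Let $P^{\rm M}=P_Y\prod_jP_{X_j|Y}$, and let $\hat P^{\rm M}$ be its empirical version, which is zero on absent labels. The estimator of [CODES] is
$$\tilde P_\alpha=(1-\alpha)\hat P+\alpha\hat P^{\rm M}.$$
We write $\|f\|_P^2=\sum_zf(z)^2/P(z)$ and $(r)_s=r(r-1)\cdots(r-s+1)$. An estimator is any function of the sample with values in $\mathbb R^D$. Normalization is treated in Proposition 7.

### 2.1 Optimal Combination Coefficient

**Definition 1.** *The testing loss, the oracle loss and the expected missing mass are*
$$\mathcal L(Q)=\mathbb E\|Q-P\|_P^2,\qquad \mathcal L^*=\min_{\alpha\in[0,1]}\mathcal L(\tilde P_\alpha),\qquad M_n=\sum_zP(z)(1-P(z))^n.$$

For an array $f_y(r)$, put $\operatorname{Av}[f]=\frac1n\sum_y\mathbb E[r_yf_y(r_y)]$, where $r_y\sim1+\mathrm{Bin}(n-1,\pi_y)$.

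**Proposition 2.** *We have $\mathcal L(\tilde P_\alpha)=(1-\alpha)^2A+2\alpha(1-\alpha)B+\alpha^2\Lambda$, where $A=(D-1)/n$ and*
$$B=\frac{|\mathcal Y|-1}{n}+\operatorname{Av}\Big[\prod_j\Big(1+\frac{d_j-1}{r}\Big)-1\Big],$$
$$\Lambda=\frac{|\mathcal Y|-1}{n}+\operatorname{Av}\Big[\sum_\Omega\frac{(r)_{|\Omega|}}{r^{2k}}\sum_x\frac{\prod_{W\in\Omega}p_y(x_{\bar W})}{p_y(x)}-1\Big].$$
*Here $\Omega$ ranges over the partitions of $[k]\times\{1,2\}$, and $p_y(x_{\bar W})$ is the marginal on the projection $\bar W$ of $W$ to $[k]$. For $n\ge2$, the optimal coefficient is*
$$\alpha^*=\min\Big\{1,\frac{A-B}{A-2B+\Lambda}\Big\}.$$
*If $P=P^{\rm M}$, then $\Lambda=B$ and $\alpha^*=1$.*

This also corrects a term in [CODES, Theorem 3]. For one label and two independent modalities, the quantity $V$ there should be $0$, whereas the printed expression is $d_1+d_2-2+O(1/n)$.

### 2.2 Attaining the Optimal Loss from Data

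We compete with a larger family, in which groups of modalities may remain dependent and each label has its own coefficients.

**Definition 3.** *Let $\Sigma$ be a set of $J$ partitions of $[k]$ that contains the coarsest and the finest one. For real coefficients with $\sum_\sigma\theta_{y,\sigma}=1$ for each $y$, put*
$$\tilde P_\theta(x,y)=\hat\pi_y\sum_{\sigma\in\Sigma}\theta_{y,\sigma}\prod_{I\in\sigma}\hat p_y(x_I),\qquad \mathcal L^*_\Sigma=\inf_\theta\mathcal L(\tilde P_\theta)\le\mathcal L^*.$$

**Theorem 4.** *For every $n$ and every $P$, the nonnegative estimator $\hat Q$ of Algorithm 1 satisfies*
$$\mathcal L(\hat Q)\le M_n+(1+2\delta)^2\mathcal L^*_\Sigma,\qquad\delta=2\sqrt{\frac{(k+1)J\log(2K)}{d}}.\tag{1}$$

The bound involves three quantities: (i) the oracle loss at the same sample size; (ii) the cost $\delta$ of learning the coefficients, which for fixed $k$ is $O(\sqrt{\log d/d})$, regardless of $n$, $P$ and $\mathcal Y$; and (iii) the missing mass. The next theorem shows that the coefficient $1$ of the missing mass cannot be lowered. Define
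$$\operatorname{Reg}(Q)=\sup_P[\mathcal L(Q)-\mathcal L^*],\qquad\rho=\begin{cases}e^{-n/D},&n\le D,\\ D/(en),&n\ge D.\end{cases}$$

**Theorem 5.** *(a) If $\operatorname{Reg}(Q)<\infty$, then $\mathcal L(Q)\ge M_n$ for every $P$.*

*Now fix $k$, and let $\min_jd_j\to\infty$ and $n/(d|\mathcal Y|)\to\infty$.*

*(b) We have $\inf_Q\operatorname{Reg}(Q)=(1+o(1))\rho$, and $\hat Q$ attains this value.*

*(c) If $n\ge D$, then $\inf_{\hat\alpha}\operatorname{Reg}(\tilde P_{\hat\alpha})=(1+o(1))D/n$, where $\hat\alpha$ ranges over all functions of the sample.*

In the worst case, therefore, no rule for updating the coefficient does asymptotically better than $\hat\alpha=0$, while $\hat Q$ gains a factor $e$.

The obstruction comes from cells that are far rarer than conditional independence predicts. Excluding them removes it, even when almost all cells are unobserved.

**Theorem 6.** *Let $k=2$. For all $\kappa\in(0,1]$ and $\varepsilon>0$ there is $d_0$ with the following property. If $\min(d_1,d_2)\ge d_0$, there is a nonnegative estimator $\hat Q'$ such that*
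$$\mathcal L(\hat Q')\le(1+\varepsilon)\mathcal L^*$$
*for every $n$, every $\mathcal Y$ and every $P$ satisfying $P\ge\kappa P^{\rm M}$ entrywise.*

Our estimators need not have total mass one. This does not affect maximum a posteriori classification, and they can be normalized as follows.

**Proposition 7.** *Let $Q$ be a nonnegative estimator with total mass $S$.*

*(a) If $S>0$, then $t=\|Q/S-P\|_P^2$ satisfies $t/(1+t)\le\|Q-P\|_P^2$.*

*(b) If $n\ge2D$, there is a probability-valued estimator $\bar Q$ such that, for every $P$,*
$$\mathcal L(\bar Q)\le\big(1+40\sqrt{D/n}\big)\big(\mathcal L(Q)+1/n\big).$$

In particular, when $n/D\to\infty$, the constant $1/e$ in Theorem 5 is attained by a probability-valued estimator.

## 3 Algorithm with Learned Coefficients on Dependency Structures

In this section, we first rewrite the loss with observable weights and then give the algorithm.

We condition on the labels and consider one label, with samples $X^{(1)},\dots,X^{(r)}$ drawn from $p$. Let $N_t(x)$ count the occurrences of $x$ among the first $t$ samples. Split the loss $\ell(q)=\mathbb E\|q-p\|_p^2$ as $\ell^{\rm s}(q)+\ell^{\rm u}(q)$, the sums over the cells that are seen and unseen in the sample used by $q$.

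### 3.1 Testing Loss in Shifted Form

For a symmetric estimator $T$ based on $m$ samples, let
$$T^+(x)=T(x;X^{(1)},\dots,X^{(m-1)},x).$$
Conversely, for an estimator $G$ based on $r-1$ samples, let
$$G^-(x)=\frac1{N_r(x)}\sum_{i:X^{(i)}=x}G(x;\text{the sample without }X^{(i)}),$$
with $G^-(x)=0$ when $N_r(x)=0$.

**Lemma 8.** *We have*
$$\ell^{\rm s}(T)=\mathbb E\sum_x\frac{m\,(T^+(x)-p(x))^2}{N_{m-1}(x)+1},\qquad\ell^{\rm s}(G^-)\le\mathbb E\sum_x\frac{r\,(G(x)-p(x))^2}{N_{r-1}(x)+1}.$$

Let $T_1,\dots,T_J$ be arbitrary symmetric estimators based on $m<r$ samples. Given $r-1$ samples, compute the $T_j^+$ and the weights $w(x)=m/(N_{m-1}(x)+1)$ from the first $m-1$. Let $\check p$ be the empirical distribution of the other $r-m$, and set
$$G=\Big(\operatorname*{arg\,min}_{f\in\operatorname{span}(T_1^+,\dots,T_J^+)}\sum_xw(x)(f(x)-\check p(x))^2\Big)_+.\tag{2}$$

**Theorem 9.** *For every $p$,*
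$$\ell^{\rm s}(G^-)\le\frac rm\Big[\inf_{\theta\in\mathbb R^J}\ell^{\rm s}\Big(\sum_j\theta_jT_j\Big)+\frac{2J\log(2K)}{r-m}\Big].$$

No boundedness or stability is required of the $T_j$. They may be fits of any graphical or latent-variable models.

### 3.2 Proposed Algorithm

For block structures, we choose candidates on $m$ samples that have the same means as the full-sample estimators. For a partition $\tau=\{I_1,\dots,I_s\}$ of $[k]$ and $t\ge k$, let
$$U_{\tau,t}(x)=\frac1{(t)_s}\sum_{\substack{i_1,\dots,i_s\le t\\ \text{distinct}}}\prod_{l=1}^s\mathbb 1\{X^{(i_l)}_{I_l}=x_{I_l}\},\qquad T_\sigma=\sum_{\tau\succeq\sigma}\frac{(r)_{|\tau|}}{r^{|\sigma|}}U_{\tau,m}.\tag{3}$$
Here $\tau\succeq\sigma$ means that $\tau$ is equal to or coarser than $\sigma$. For $k=2$, the $T_\sigma$ span the same space as the empirical joint distribution of the $m$ samples and the product of its marginals.

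---

**Algorithm 1** Leave-One-Out Combination of Dependency Structures

**Input:** the samples and $\Sigma$. Set $\omega=\delta/((k+1)(1+\delta))$.

**For** each label $y$, with $r$ samples:

1. If $\omega r<4$, set $q_y=0$.
2. Otherwise set $m=r-\lfloor\omega(r-k)\rfloor$, define $G$ by (2) with the candidates $T_\sigma$, $\sigma\in\Sigma$, and set $q_y=G^-$.

**Return** $\hat Q(x,y)=\hat\pi_yq_y(x)$.

---

The estimator of Theorem 6 additionally fills the unseen cells with a learned multiple of $\hat P^{\rm M}$; see Appendix E.

## 4 Examples

In this section, we apply the results to two questions.

**Q1:** *When is the missing mass negligible?* Suppose that $P\ge c/D$ entrywise and $n\ge2c^{-1}D\log D$. Then $nM_n\le\sum_znP(z)e^{-nP(z)}\le1$. Appendix C shows that $n\mathcal L_\Sigma^*\ge d|\mathcal Y|$. Hence (1) gives $\mathcal L(\hat Q)\le((1+2\delta)^2+1/d)\mathcal L^*_\Sigma$.

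**Q2:** *Can the learned estimator beat the oracle coefficient?* Take $k=2$ and $d_1=d_2=|\mathcal Y|=s$. Fix $P$ such that the modalities are dependent under exactly one label, and let $n\to\infty$.

Since $A\Lambda/(A+\Lambda)\le\mathcal L^*\le A$ and $\Lambda\to\|P^{\rm M}-P\|_P^2>0$, we have $n\mathcal L^*\to s^3-1$. Using the joint estimator for the dependent label and the product estimator for the others gives
$$\limsup n\mathcal L^*_\Sigma\le(s-1)+(s^2-1)+2(s-1)^2\le3s^2.$$
As $nM_n\to0$, we obtain $\limsup\mathcal L(\hat Q)/\mathcal L^*=O(1/s)$. By Proposition 7, the same holds after normalization.

## 5 Related Work

We discuss earlier work on combining estimators and on the loss function.

**Shrinkage and Aggregation.** The closest work is [CODES], from which we take the model, the loss and the oracle. Data-dependent shrinkage of contingency tables goes back at least to Fienberg & Holland (1973), who studied unweighted squared error. Albert & Gupta (1982) and Agresti & Chuang (1989) give Bayesian versions. Using a lower-order model on unseen cells is the back-off idea of Katz (1987).

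The projection in (2) and its variance calculation come from Rigollet & Tsybakov (2007), who treat a known $L_2$ norm and bounded densities. Compton et al. (2026) aggregate densities without boundedness assumptions, under a different loss. To our knowledge, no earlier result gives an assumption-free oracle inequality, or the minimax regret, for the present problem.

**Normalized Loss and Missing Mass.** Olkin & Sobel (1979) study admissible and minimax multinomial estimation under this loss. Count-shift identities, and the fact that bounded risk forces a zero estimate at a zero count, are familiar from Poisson decision theory; see Clevenson & Zidek (1975) and Stoltenberg & Hjort (2019). Our use of the shift is to apply it in both directions, which reduces the problem to aggregation in a known norm. Recent bounds such as those of Louati (2025) concern the opposite $\chi^2$-divergence, with the estimator in the denominator.

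The bound $M_n\le\rho$ is due to Berend & Kontorovich (2012), and our least favorable distribution is a product version of their extremal example. Appendix E uses polynomial approximation to estimate a functional, as in Jiao et al. (2015).

## 6 Discussion

The optimal combination of dependency structures can be learned on the observed cells. On the unobserved cells, a guarantee for all distributions costs exactly the missing mass. For two modalities, a lower bound on the density ratio removes this cost.

**Limitations and Future Work.** We do not claim that the rate $\delta$ is optimal, and it is small only for large alphabets. Theorem 6 is proved for two modalities, without an explicit $d_0$. For $n=O(D)$, our sharp bounds in expectation concern unnormalized estimators. For structures other than block independence, Theorem 9 compares with candidates trained on $m<r$ samples. We do not treat continuous features and report no experiments.

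# Supplementary Material

## A Preliminaries and Proof of Proposition 2

We use three published facts.

- **(F1)** A U-statistic on $t\ge k$ i.i.d. samples, with a fixed square-integrable symmetric kernel of order $k$, has variance $\sum_{c=1}^k\binom kc^2\binom tc^{-1}\zeta_c$, where the $\zeta_c\ge0$ do not depend on $t$ (Hoeffding, 1948).
- **(F2)** Multinomial counts are negatively associated: nondecreasing functions of disjoint sets of counts have nonpositive covariance. Hoeffding's inequality holds for sums of bounded nondecreasing functions of the individual counts (Joag-Dev & Proschan, 1983; Dubhashi & Ranjan, 1998).
- **(F3)** $M_n\le\rho$ for every distribution on $D$ cells (Berend & Kontorovich, 2012, Theorem 1).

**Inverse moments.** For $N\sim\mathrm{Bin}(m-1,t)$ and every integer $s\ge0$,
$$\mathbb E\Big(\frac{mt}{N+1}\Big)^s\le s!.\tag{4}$$
Indeed, $(N+1)\cdots(N+s)\le s!(N+1)^s$, and shifting the binomial sum gives
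$$\mathbb E\frac1{(N+1)\cdots(N+s)}=\frac{\Pr(\mathrm{Bin}(m-1+s,t)\ge s)}{m(m+1)\cdots(m+s-1)\,t^s}\le(mt)^{-s}.$$

**Reduction to one label.** Let $n_y=n\hat\pi_y$. Size-biasing the binomial distribution gives
$$\sum_y\mathbb E\big[\hat\pi_y^2f_y(n_y)/\pi_y\big]=\operatorname{Av}[f].$$
Note that $\operatorname{Av}[1/r]=|\mathcal Y|/n$ and $\operatorname{Av}[1]\le1+|\mathcal Y|/n$.

Let $Q(x,y)=\hat\pi_yq_y(x)$, where $q_y$ uses only the samples with label $y$. Then
$$Q-P=\hat\pi_y(q_y-p_y)+(\hat\pi_y-\pi_y)p_y.$$
If each $q_y$ has mass one, the two terms are orthogonal, so
$$\mathcal L(Q)=\operatorname{Av}[\ell(q_y)]+(|\mathcal Y|-1)/n.\tag{5}$$
In general, Minkowski's inequality gives
$$\sqrt{\mathcal L(Q)}\le\sqrt{\operatorname{Av}[\ell(q_y)]}+\sqrt{|\mathcal Y|/n}.\tag{6}$$
Restricting to seen cells gives (6) with $\ell^{\rm s}$ and the seen part $\mathcal L^{\rm s}$ of $\mathcal L$.

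**Proof of Proposition 2.** By (5), it suffices to treat one label with $r$ samples. We have $\ell(\hat p)=(K-1)/r$. By symmetry, and then by conditioning on the last sample,
$$1+\mathbb E\langle\hat p-p,\hat p^{\rm M}-p\rangle_p=\mathbb E\frac{\hat p^{\rm M}(X^{(r)})}{p(X^{(r)})}=\mathbb E\sum_x\prod_j\frac{N_{r-1}(x_j)+1}{r}=\prod_j\frac{r-1+d_j}{r},$$
where $N_{r-1}(x_j)$ is a marginal count. This gives $B$. Expanding the product shows that $0\le B\le A$.

Next, $1+\ell(\hat p^{\rm M})=\sum_x\mathbb E\prod_j\hat p(x_j)^2/p(x)$. Expand the product as a sum over $2k$ sample indices. There are $(r)_{|\Omega|}$ index tuples with equality pattern $\Omega$, and each contributes $r^{-2k}\prod_{W\in\Omega}p(x_{\bar W})$ in expectation. This gives $\Lambda$.

For $n\ge2$, we have $A-2B+\Lambda=\mathbb E\|\hat P-\hat P^{\rm M}\|_P^2>0$, and minimizing the quadratic gives $\alpha^*$. If $p$ is a product distribution, the empirical marginals are independent. Then $1+\ell(\hat p^{\rm M})=\prod_j(1+(d_j-1)/r)$, so $\Lambda=B$. ∎

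## B Proofs of Lemma 8 and Theorem 9

**Proof of Lemma 8.** On a seen cell, $1=\sum_i\mathbb 1\{X^{(i)}=x\}/N_m(x)$. By symmetry, the contribution of $x$ to $\ell^{\rm s}(T)$ is
$$\frac m{p(x)}\mathbb E\Big[\mathbb 1\{X^{(m)}=x\}\frac{(T^+(x)-p(x))^2}{N_{m-1}(x)+1}\Big].$$
The indicator is independent of the other factor and has mean $p(x)$. This proves the identity.

For $G^-$, Jensen's inequality bounds $(G^-(x)-p(x))^2$ by the average of the squared errors of the terms that define it. The same calculation then applies to each of the $r$ indices. ∎

**Proof of Theorem 9.** Write $|f|_w^2=\sum_xw(x)f(x)^2$. Since $N_{r-1}\ge N_{m-1}$, Lemma 8 gives
$$\ell^{\rm s}(G^-)\le\frac rm\,\mathbb E|G-p|_w^2.$$

Condition on the first $m-1$ samples. Let $\Pi$ be the orthogonal projection onto the span in (2), and let $(e_l)$ be an orthonormal basis of that span, both for $|\cdot|_w$. Taking the positive part does not increase the error. So the conditional expectation of $|G-p|_w^2$ is at most
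$$|\Pi p-p|_w^2+\frac1{r-m}\sum_l\operatorname{Var}_{X\sim p}\big(w(X)e_l(X)\big)\le\Big|\sum_j\theta_jT_j^+-p\Big|_w^2+\frac{J\max_xw(x)p(x)}{r-m}$$
for every $\theta$. By Lemma 8, the first term on the right has expectation $\ell^{\rm s}(\sum_j\theta_jT_j)$.

By (4), $\mathbb Ee^{w(x)p(x)/2}\le\sum_{s\ge0}2^{-s}=2$. Hence
$$\mathbb E\max_xw(x)p(x)\le2\log\sum_x\mathbb Ee^{w(x)p(x)/2}\le2\log(2K).\qquad∎$$

## C Proof of Theorem 4

Fix a label with $r\ge1$ samples and coefficients $\theta_\sigma$ summing to one. Let $\tilde p=\sum_\sigma\theta_\sigma\prod_{I\in\sigma}\hat p(x_I)$ and $\ell=\ell(\tilde p)$. The marginal of $\tilde p$ on the largest alphabet is the empirical marginal. Marginalization does not increase the loss, by Cauchy–Schwarz, so
$$\ell\ge d/r.\tag{7}$$

We claim that the output $q$ for this label satisfies
$$\ell^{\rm s}(q)\le(1+\delta)(1+\tfrac32\delta)\,\ell,\tag{8}$$
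$$\ell^{\rm s}(q)\le\tfrac32\big(1+\delta(1+\delta)d/r\big),\tag{9}$$
$$\ell^{\rm s}(q)\le\ell^{\rm s}(\tilde p)+10\sqrt\delta\,\ell\qquad\text{if }\delta\le1.\tag{10}$$
The definitions of $\delta$ and $\omega$, together with (7), give
$$\frac{4J\log(2K)}{\omega r}=\delta(1+\delta)\frac dr\le\delta(1+\delta)\ell.\tag{11}$$

*Case 1: $\omega r<4$.* Here $\ell^{\rm s}(q)\le1<4/(\omega r)\le\delta(1+\delta)\ell$, which implies all three claims.

*Case 2: $\omega r\ge4$.* Put $v=r-m$. Then $v\ge\omega r-2\ge\omega r/2$ and $v\le(r-k)/3$. Hence $k\le m<r$ and $r/m\le3/2$. With $\gamma=(r)_k/(m)_k$,
$$\frac m{r\gamma}=\Big(1-\frac vr\Big)\prod_{i=0}^{k-1}\Big(1-\frac v{r-i}\Big)\ge1-(k+1)\omega=\frac1{1+\delta}.\tag{12}$$

Let $T=\sum_\sigma\theta_\sigma T_\sigma$. Grouping sample indices by their equality pattern gives
$$\prod_{I\in\sigma}\hat p(x_I)=\sum_{\tau\succeq\sigma}\frac{(r)_{|\tau|}}{r^{|\sigma|}}U_{\tau,r}(x).$$
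Each $U_{\tau,t}$ is the U-statistic with kernel $U_{\tau,k}$. So $T(x)$ and $\tilde p(x)$ are U-statistics with the same kernel, on $m$ and $r$ samples respectively. They have equal means, and (F1) gives $\operatorname{Var}T(x)\le\gamma\operatorname{Var}\tilde p(x)$. Moreover, $\tilde p$ is the conditional expectation of $T$ given the unordered sample. Therefore
$$\ell(T)\le\gamma\ell,\qquad\mathbb E\|T-\tilde p\|_p^2\le(\gamma-1)\ell\le\delta\ell.\tag{13}$$

Theorem 9 and (11) give
$$\ell^{\rm s}(q)\le\frac rm\ell^{\rm s}(T)+\frac32\delta(1+\delta)\frac dr.\tag{14}$$
With (7), (12) and (13), this proves (8). Using the zero vector of coefficients in Theorem 9 proves (9).

For (10), every cell seen among the first $m$ samples is seen among all $r$. So (13) gives $\sqrt{\ell^{\rm s}(T)}\le\sqrt{\ell^{\rm s}(\tilde p)}+\sqrt{\delta\ell}$. Since $r/m\le1+\delta$, inequality (14) yields
$$\ell^{\rm s}(q)-\ell^{\rm s}(\tilde p)\le\big[\delta+(1+\delta)(2\sqrt\delta+\delta)+\tfrac32\delta(1+\delta)\big]\ell\le10\sqrt\delta\,\ell.$$

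*Combining the labels.* By (5) and (7), $d|\mathcal Y|/n\le\operatorname{Av}[\ell]\le\mathcal L(\tilde P_\theta)$. The factor in (8) is at most $(1+\frac54\delta)^2$, and $d^{-1/2}\le\delta/3$. Applying (6) to the seen cells and minimizing over $\theta$ gives
$$\mathcal L^{\rm s}(\hat Q)\le(1+2\delta)^2\mathcal L^*_\Sigma.\tag{15}$$
On unseen cells $\hat Q=0$, so these cells contribute exactly $M_n$. ∎

## D Proof of Theorem 5

**(a)** Since $\mathcal L^*\le(D-1)/n$, finite regret implies $\sup_P\mathcal L(Q)<\infty$. Fix a cell $z$ and a sample $\mathbf s$ that omits it. Let $P_t$ give mass $t$ to $z$ and be uniform on the other cells. Under $P_t$,
$$\mathcal L(Q)\ge\Big(\frac{1-t}{D-1}\Big)^n\frac{(Q(z;\mathbf s)-t)^2}{t}.$$
Letting $t\downarrow0$ forces $Q(z;\mathbf s)=0$. Thus $Q$ vanishes on all unseen cells, and $\mathcal L(Q)\ge M_n$ for every $P$.

**(b), upper bound.** In this limit $\delta\to0$. By (15), $\mathcal L^*\ge(1-4\delta)\mathcal L^{\rm s}(\hat Q)$. With (F3), this gives
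$$\mathcal L(\hat Q)-\mathcal L^*\le\rho+4\delta\,\mathcal L^{\rm s}(\hat Q).$$
If $n\ge D$, then $\mathcal L^{\rm s}(\hat Q)=O(D/n)$ by (15). If $n\le D$, then $\mathcal L^{\rm s}(\hat Q)=O(1)$ by (6) and (9). Both bounds are $O(\rho)$, uniformly in $P$.

**(b), lower bound.** Take $Y$ uniform, and take $X_1,\dots,X_k,Y$ mutually independent. Proposition 2 and (4) give
$$\mathcal L^*=B\le\frac{|\mathcal Y|}n+\sum_{s=1}^k\binom ks(s-1)!\Big(\frac{d|\mathcal Y|}n\Big)^s=O\Big(\frac{d|\mathcal Y|}n\Big)=o(\rho).$$
For $n\ge D$, the last step uses $d/K\to0$.

For $n\le D$, choose uniform marginals. Then $M_n=(1-1/D)^n=(1+o(1))\rho$.

For $n\ge D$, give each of the first $d_j-1$ symbols of modality $j$ probability $(D/n)^{1/k}/d_j$, and call these symbols light. Every cell then has probability at least $1/n$. The $(1-o(1))D$ cells made of light symbols have probability exactly $1/n$. Hence $M_n\ge(1-o(1))D/(en)$.

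In both cases, part (a) gives $\operatorname{Reg}(Q)\ge(1-o(1))\rho$.

**(c)** The rule $\hat\alpha=0$ has regret at most $D/n$. For the lower bound, use the last distribution, and let $\mathcal E$ be the event that $\hat P^{\rm M}>0$ at some unseen cell. By the proof of (a), a rule with finite regret has $\hat\alpha=0$ on $\mathcal E$.

Fix a label, and fix light symbols for modalities $3,\dots,k$. In the first two modalities, consider the triples of cells
$$(2i-1,2i-1),\qquad(2i,2i),\qquad(2i-1,2i),\qquad i=1,\dots,g.$$
The event $\mathcal E$ occurs if, in some triple, the first two cells are seen and the third is not. For fixed $g$, the $3g$ counts converge to independent Poisson variables of mean one. So $\limsup\Pr(\mathcal E^c)\le(1-e^{-1}(1-e^{-1})^2)^g$ for every $g$, and $\Pr(\mathcal E^c)\to0$.

A binomial count $N$ with mean $\mu\ge1$ satisfies $\mathbb E(N-\mu)^4\le3\mu^2+\mu\le4\mu^2$. Minkowski's inequality then gives $(\mathbb E\|\hat P-P\|_P^4)^{1/2}\le2D/n$. Therefore
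$$\mathcal L(\tilde P_{\hat\alpha})\ge\frac{D-1}n-\frac{2D}n\sqrt{\Pr(\mathcal E^c)}=(1-o(1))\frac Dn,$$
while $\mathcal L^*=o(D/n)$. ∎

## E Proof of Theorem 6

Assume $d_1\le d_2$, and fix a small $\eta>0$. Constants below depend only on $\kappa$ and $\eta$, and $d_1$ is taken sufficiently large in terms of them.

Consider one label with $r$ samples. If $r\le d$, output $q'=0$. By (7), its loss is at most that of every $\tilde p_\alpha=(1-\alpha)\hat p+\alpha\hat p^{\rm M}$.

Now let $r\ge d_2$. Write $N=N_r$, and put
$$\mu=rp,\qquad\lambda=rp^{\rm M},\qquad\hat\lambda=r\hat p^{\rm M},$$
so that $\mu\ge\kappa\lambda$. Using $\beta\hat p^{\rm M}$ on the unseen cells incurs there the loss $u(\beta)/r$, where
$$u(\beta)=\beta^2a-2\beta b+\sum_{N(x)=0}\mu(x),\qquad a=\sum_{N(x)=0}\frac{\hat\lambda(x)^2}{\mu(x)},\qquad b=\sum_{N(x)=0}\hat\lambda(x).$$
The quantity $b$ is observed. We construct a statistic $\hat a$ with
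$$\mathbb E(\hat a-a)_+\le1,\qquad\mathbb E|\hat a-a|\le4\eta(K-1).\tag{16}$$

**Step 1: truncation.** For $R>0$, let
$$a_R=\sum_{N(x)=0}\min(\hat\lambda,R)^2\min(1/\mu,R).$$
Then
$$0\le a-a_R\le\sum_{N(x)=0}\frac{\hat\lambda^2}\mu\Big(\mathbb 1\{\mu<1/R\}+\frac{\hat\lambda}R\Big).$$

Given $N(x)=0$, the marginal counts of $x_1$ and $x_2$ count disjoint events, whose probabilities are at most $p(x_1)$ and $p(x_2)$. A binomial variable with mean at most $s$ has second moment at most $s(s+1)$ and third moment at most $s(s+2)^2$. So (F2) gives
$$\mathbb E[\hat\lambda^2\mid N(x)=0]\le\lambda\big(\lambda+p(x_1)+p(x_2)+1/r\big),\qquad\mathbb E[\hat\lambda^3\mid N(x)=0]\le\lambda(\lambda+8)^2.$$
Using $\lambda/\mu\le1/\kappa$ and $\Pr(N(x)=0)\le e^{-\kappa\lambda}$, we obtain
$$\mathbb E(a-a_R)\le\frac K{\kappa^2R}+\frac{3K}{\kappa d_1}+\frac K{\kappa R}\sup_{t\ge0}e^{-\kappa t}(t+8)^2\le\eta K\tag{17}$$
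for a sufficiently large constant $R$, which we now fix.

**Step 2: approximation.** The functions $t^je^{-t}$, $j\ge0$, span a dense subspace of $C_0[0,\infty)$. Indeed, if a finite signed measure annihilates them, then its Laplace transform and all its derivatives vanish at $1$, so the measure is zero. Hence there is a finitely supported sequence $g$ with
$$\sup_{t>0}\Big|\sum_jg(j)\frac{e^{-t}t^j}{j!}-e^{-t}\min(1/t,R)\Big|\le\frac\eta{4R^2}.$$
Define
$$\hat a=\sum_x\min(\hat\lambda(x),R)^2g(N(x))-\eta K,\qquad\xi(x)=g(N(x))-\mathbb 1\{N(x)=0\}\min(1/\mu(x),R).$$

For fixed $j$, the difference between the $\mathrm{Bin}(r,t)$ and $\mathrm{Poisson}(rt)$ probabilities of $j$ tends to zero uniformly in $t$ as $r\to\infty$. For $t\le r^{-3/4}$ this follows from the total variation bound $rt^2$. For larger $t$, both probabilities tend to zero by Chebyshev's inequality. Since $r\ge d_1$, we may therefore assume that $|\mathbb E\xi(x)|\le\eta/(2R^2)$ for every $x$.

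**Step 3: concentration.** We have $\hat a-a_R=Z-\eta K$, where
$$Z=\sum_x\min(\hat\lambda(x),R)^2\xi(x)=\int_0^{R^2}\sum_{x:\hat\lambda(x)^2>t}\xi(x)\,dt.$$
After the rows are sorted by their counts, a level set of $\hat\lambda$ meets each column in an initial segment. So all level sets belong to a deterministic family of size at most
$$d_1!\,(d_1+1)^{d_2}\le\exp\big(2K\log(d_1+1)/d_1\big).$$

Each $\xi(x)$ is a difference of two uniformly bounded nondecreasing functions of $N(x)$. By (F2), there is a constant $c>0$ such that, for every fixed set $F$ of cells,
$$\Pr\Big(\Big|\sum_{x\in F}(\xi(x)-\mathbb E\xi(x))\Big|>\frac{\eta K}{2R^2}\Big)\le4e^{-cK}.$$
A union bound gives $\Pr(|Z|>\eta K)\le e^{-cK/2}$ for large $d_1$. Since $|Z|=O(K)$ always, it follows that $\mathbb E(|Z|-\eta K)_+\le1$.

As $a\ge a_R$, this proves the first part of (16). With (17), it also gives $\mathbb E|\hat a-a|\le3\eta K+1$, which proves the second part.

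**Step 4: the estimator.** Let $\hat\beta$ minimize $\beta^2\hat a-2\beta b$ over $[0,1]$. Let $q'$ equal the output of Algorithm 1 on seen cells, and $\hat\beta\hat p^{\rm M}$ on unseen cells. For every $\alpha\in[0,1]$,
$$u(\hat\beta)-u(\alpha)\le(a-\hat a)(\hat\beta^2-\alpha^2).$$
The right side is at most $|\hat a-a|$, and at most $(\hat a-a)_+$ when $\alpha=1$.

Write $\ell_\alpha=\ell(\tilde p_\alpha)$. We have $\ell_0=(K-1)/r$ and $\ell^{\rm u}(\tilde p_\alpha)=\mathbb Eu(\alpha)/r$. So (10) and (16) give
$$\ell(q')\le(1+10\sqrt\delta)\ell_\alpha+4\eta\ell_0,\qquad\ell(q')\le(1+10\sqrt\delta)\ell_1+1/r.\tag{18}$$

If $\ell_\alpha\ge\sqrt\eta\,\ell_0$, the first bound is at most $(1+10\sqrt\delta+4\sqrt\eta)\ell_\alpha$.

Suppose instead that $\ell_\alpha<\sqrt\eta\,\ell_0$. The cross term in Proposition 2 is nonnegative, so
$$\ell_\alpha\ge(1-\alpha)^2\ell_0+\alpha^2\ell_1\ge(\ell_0^{-1}+\ell_1^{-1})^{-1}.$$
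Thus $\ell_1\le\ell_\alpha/(1-\sqrt\eta)$. By (7), the second bound in (18) is then at most
$$\Big(\frac{1+10\sqrt\delta}{1-\sqrt\eta}+\frac1d\Big)\ell_\alpha.$$

Choosing $\eta$ small and then $d_0$ large gives $\ell(q')\le(1+\varepsilon/2)\ell_\alpha$ for all $r$, all $\alpha$ and all admissible $p$. Put $\hat Q'(x,y)=\hat\pi_yq_y'(x)$. By (5)–(7),
$$\mathcal L(\hat Q')\le\big(\sqrt{1+\varepsilon/2}+d^{-1/2}\big)^2\mathcal L^*,$$
and the factor is at most $1+\varepsilon$ for large $d_0$. ∎

## F Proof of Proposition 7

Orthogonality gives
$$\|Q-P\|_P^2=\|Q-SP\|_P^2+(1-S)^2.\tag{19}$$

**(a)** The right side of (19) equals $S^2t+(1-S)^2$, which is at least $t/(1+t)$.

**(b)** Let $N_z$ be the cell counts and let $\mu_z=nP(z)$. Let $H$ be the probability distribution proportional to $(N_z-1)_+$. Since $\sum_z(N_z-1)_+\ge n/2$, identity (19) gives
$$W:=\|H-P\|_P^2\le\frac{4V}n,\qquad V=\sum_zf_z,\qquad f_z=\frac{((N_z-1)_+-\mu_z)^2}{\mu_z}.$$

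If $\mu_z\ge1$, then $\mathbb Ef_z^2\le8(3\mu_z^2+\mu_z+1)/\mu_z^2\le40$. If $\mu_z<1$, then
$$\mathbb E(N_z-1)_+^4\le\mathbb E[N_z(N_z-1)^3]\le\mu_z^2(\mu_z^2+3\mu_z+1),$$
so $\mathbb Ef_z^2\le6$. Hence $\mathbb EV\le\sqrt{40}\,D$.

Split $f_z$ according to the sign of $(N_z-1)_+-\mu_z$. One part is nondecreasing in $N_z$ and the other is nonincreasing. Applying (F2) to each of the two sums gives $\operatorname{Var}V\le2\sum_z\mathbb Ef_z^2\le80D$.

Put $h=40\sqrt{D/n}$. Since $n\ge2D$, we have $4\mathbb EV/n\le h/2$. The inequality $(x-h/2)_+\le x^2/(2h)$ then yields
$$\frac{\mathbb E(W-h)_+}{h}\le\frac{8\operatorname{Var}V}{n^2h^2}\le\frac1n.$$

If $S\ge1$, set $\bar Q=Q/S$. By (19), this does not increase the loss. If $S<1$, set $\bar Q=Q+(1-S)H$. Then $\bar Q-P=(Q-SP)+(1-S)(H-P)$, and (19) gives
$$\|\bar Q-P\|_P^2\le(1+h)\Big(\|Q-SP\|_P^2+\frac{(1-S)^2W}h\Big)\le(1+h)\Big(\|Q-P\|_P^2+\frac{(W-h)_+}h\Big).$$
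Taking expectations completes the proof. ∎
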